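\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{proposition}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\WVaR}{WVaR}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\WES}{WES}
\DeclareMathOperator*{\av}{av}

\begin{document}

\title[hardness of the worst case value at risk]
{Hardness of approximating the worst case value at risk for a sum of many risks with known covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a sum of $n$ risks with a given correlation matrix and a fixed common marginal distribution, which is atomless with mean zero and variance one. If the marginal is a normal variance mixture, the worst case Value at Risk at a fixed level above $1/2$ lies between the variance--covariance formula and Cantelli's bound. We prove that it is NP-hard to tell whether it is close to the one or to the other. So unless P $=$ NP, no polynomial time upper bound has a better approximation ratio than Cantelli's, which is about $5.48$ for normal marginals at the level $99.5\%$. For every atomless marginal of finite variance, approximation up to a small multiple of $n$ is NP-hard, even for matrices that are guaranteed to be consistent with the marginal.
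\end{abstract}

\maketitle

\section{Introduction}

A financial institution usually knows far more about each of its risks $X_1,\dots,X_n$ than about the way they interact. Franke and Stolz \cite{FS} proposed to rely only on the marginals and the covariances, and to report the largest Value at Risk of $S=X_1+\dots+X_n$ that is compatible with these data. Their motivating example is an institution with $n$ divisions. For $n=2$ they proved a duality theorem, which turns test functions into upper bounds. It is natural to ask whether good bounds can still be found when $n$ is large.

Suppose that all risks are standard normal, so that every correlation matrix is consistent with the marginals. Two numbers are then at hand. The Gaussian model gives a lower bound for the worst case, namely the variance--covariance formula. Cantelli's inequality gives an upper bound, which ignores the shape of the marginals and uses only the sum of the covariances. At the Solvency II level of $99.5\%$ the two differ by a factor of about $5.48$. One would hope to narrow this gap by using all the data.

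We show that, unless P $=$ NP, no polynomial time method can guarantee a smaller factor. The reason is a dichotomy for the whole distribution of $S/n$. For some correlation matrices the data determine this distribution up to an arbitrarily small error. For others they leave open, up to such an error, every distribution allowed by the variance and the convex order. It is NP-hard to tell the two kinds apart. This holds for all atomless normal variance mixtures of finite variance, including Student and Laplace marginals. For arbitrary atomless marginals of finite variance, such as the lognormal, we prove hardness with a gap that is not explicit.

Let us relate this to earlier work. That marginals and correlations need not determine the Value at Risk was stressed by Embrechts, McNeil, and Straumann \cite{EMS}. Conditions under which correlations do not lower the worst case at all are given in \cite{BDV,DNV}. If only means and covariances are known, Cantelli's bound is sharp \cite{EOO}. Closest to our subject is the paper of Bernard, R\"uschendorf, and Vanduffel \cite{BRV}, whose bound combines the marginals with the variance of $S$. It is the upper end of the gap in our Theorem \ref{var}. Exact NP-hardness is known for Bernoulli variables \cite{Pit,KMM}, for certain moment problems \cite{BP}, and for discrete marginals that form part of the input \cite{Haus}. We know of no earlier inapproximability result for the worst case Value at Risk with a fixed continuous marginal.

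The proof borrows several devices from computer science. It uses the long code \cite{BGS} and Khot's smooth version of parallel repetition \cite{Khot}. Combining smoothness, linear constraints, and the central limit theorem is an idea of Guruswami, Raghavendra, Saket, and Wu \cite{GRSW}, developed by Bri\"et, Regev, and Saket \cite{BRS}. Our reduction must in addition write down all covariances without knowing a solution of the underlying problem. For this we use secret sharing in the manner of Ishai, Sahai, and Wagner \cite{ISW}. Broadbent and Grilo \cite{BG} use local simulation for the same purpose in a quantum marginal problem. The new step is to let normally distributed noise reveal the law of a common factor, while other noise with the same covariances conceals it exactly.

\section{Worst case analysis based on marginals and a correlation matrix}

Throughout, $P$ is a fixed atomless distribution on $\mathbb R$ with mean $0$ and variance $1$, and $\alpha\in(1/2,1)$ is a fixed level. As usual, $\VaR_\alpha$ is the left $\alpha$-quantile, and $\ES_\alpha=(1-\alpha)^{-1}\int_\alpha^1\VaR_u\,du$ is the Expected Shortfall. For $Y$ with law $P$ put
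$$q_\alpha:=\VaR_\alpha(Y),\qquad e_\alpha:=\ES_\alpha(Y),\qquad \kappa_\alpha:=\sqrt{\alpha/(1-\alpha)},$$
$$\beta_\alpha:=\big(1-(1-\alpha)\operatorname{Var}(Y\mid Y>q_\alpha)\big)^{1/2}.$$

The input of our problem is a correlation matrix $R$ of arbitrary order $n$ with rational entries. Let $\M_\delta(P,R)$ be the set of random vectors $X$ in $\mathbb R^n$ whose components have law $P$ and satisfy $|\E X_aX_b-R_{ab}|\le\delta$ for all $a,b$. Write $\M(P,R):=\M_0(P,R)$ and $S:=\sum_aX_a$, and set
$$\WVaR_\alpha(P,R):=\sup_{X\in\M(P,R)}\VaR_\alpha(S).$$
For $n=2$ this is the quantity studied in \cite{FS}. We define $\WES_\alpha(P,R)$ in the same way.

We write $Z\cx P$ if $\E f(Z)\le\int f\,dP$ for all convex $f$, and, identifying variables with their laws,
$$\N_\beta:=\{Z:\ Z\cx P,\ \E Z^2=\beta^2\}.$$
Every $X\in\M(P,R)$ gives $S$ the standard deviation $s(R):=(\sum_{a,b}R_{ab})^{1/2}$. By Jensen's inequality, $S/n\in\N_{s(R)/n}$. This yields the bound of \cite{BRV},
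\begin{equation}\label{upper}
\WVaR_\alpha(P,R)\le\WES_\alpha(P,R)\le\min\{\kappa_\alpha s(R),\ ne_\alpha\}.
\end{equation}

We call $P$ a \emph{normal variance mixture} if it is the law of $\xi G$, where $G$ is standard normal and $\xi>0$ is independent of $G$. In this case $\M(P,R)$ contains, for every $R$, the product of $\xi$ with an independent Gaussian vector of covariance $R$. Hence
\begin{equation}\label{lower}
\WVaR_\alpha(P,R)\ge q_\alpha s(R),\qquad \WES_\alpha(P,R)\ge e_\alpha s(R).
\end{equation}

We say that it is \emph{NP-hard to distinguish} two properties if some polynomial time map sends satisfiable Boolean formulas to matrices with the first property, and unsatisfiable ones to matrices with the second. Let $W_2$ be the quadratic Wasserstein distance. Our main result will be proven in Section \ref{proofmain}.

\begin{theorem}\label{main}
Let $P$ be a normal variance mixture, let $\beta\in(0,1)$ be rational, and let $\varepsilon>0$. There is $\delta>0$ such that, among correlation matrices $R$ with nonnegative entries, smallest eigenvalue at least $\delta$, and $|s(R)/n-\beta|\le\varepsilon$, it is NP-hard to distinguish the following properties.
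\begin{itemize}
\item[(F)] For every $Z\in\N_\beta$, some $X\in\M(P,R)$ satisfies $W_2(S/n,Z)\le\varepsilon$.
\item[(R)] Every $X\in\M_\delta(P,R)$ satisfies $W_2(S/n,\beta\xi G)\le\varepsilon$.
\end{itemize}
\end{theorem}

The letters stand for flexible and rigid. For the Value at Risk, the two cases correspond to \eqref{upper} and \eqref{lower}.

\begin{theorem}\label{var}
Let $P$ be a normal variance mixture.
\begin{itemize}
\item[(i)] Let $\beta\in(0,\beta_\alpha)$ be rational and $\varepsilon>0$. Among correlation matrices with $|s(R)/n-\beta|\le\varepsilon$, it is NP-hard to distinguish
$$\WVaR_\alpha(P,R)\ge(1-\varepsilon)\min\{\kappa_\alpha s(R),ne_\alpha\}$$
from
$$\WVaR_\alpha(P,R)\le(1+\varepsilon)q_\alpha s(R)\ \text{ and }\ \WES_\alpha(P,R)\le(1+\varepsilon)e_\alpha s(R).$$
\item[(ii)] Cantelli's bound $\kappa_\alpha s(R)$ exceeds $\WVaR_\alpha(P,R)$ by a factor of at most $\kappa_\alpha/q_\alpha$. Unless {\rm P $=$ NP}, no upper bound computable in polynomial time achieves a smaller constant factor for all $R$. The same holds for $\WES_\alpha$ with the factor $\kappa_\alpha/e_\alpha$.
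\end{itemize}
\end{theorem}

\begin{remark}
~
\begin{itemize}
\item[(1)] For normal $P$ and $\alpha=0.995$ one has $\kappa_\alpha/q_\alpha\approx5.48$, $\beta_\alpha^2>0.999$, and $e_\alpha^2/\kappa_\alpha^2\approx0.042$.
\item[(2)] The dual approach of \cite{FS} certifies $\WVaR_\alpha\le z$ through an inequality
$$\sum_af_a(x_a)+\sum_{a<b}c_{ab}x_ax_b\le1_{(-\infty,z)}(x_1+\dots+x_n)$$
whose left-hand side has expectation at least $\alpha$. Consider any sound system of certificates, dual or otherwise, that have polynomial length and can be checked in polynomial time. Unless NP $=$ coNP, it fails to certify $\WVaR_\alpha<(1-\varepsilon)\kappa_\alpha s(R)$ for some matrices with $\WVaR_\alpha\le(1+\varepsilon)q_\alpha s(R)$. Otherwise Theorem \ref{var}(i), with small $\beta$, would supply short proofs of unsatisfiability.
\item[(3)] The existence of matrices with property (R) needs no complexity assumption. For them the variance--covariance formula is nearly correct for every copula that fits the covariances to within $\delta$, and $\delta$ does not depend on $n$. There is no conflict with \cite{DNV}, where the level is chosen after the tolerance.
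\item[(4)] These are worst case statements. The constant $\delta$ is very small and not explicit, and for particular matrices one may well improve on \eqref{upper}.
\end{itemize}
\end{remark}

Loss distributions are often skewed, and then Theorem \ref{main} does not apply. Moreover, for general $P$ the set $\M(P,R)$ may be empty (see \cite{WWW} for uniform marginals). The following variant shows that, even for consistent data, it is hard to decide whether the covariances improve appreciably on the marginal bound $ne_\alpha$. Its second part shows that some hardness persists far from singular matrices.

\begin{theorem}\label{general}
~
\begin{itemize}
\item[(i)] Let $P$ be any atomless distribution with mean $0$ and variance $1$. There is $c>0$ such that for every $\varepsilon>0$, among correlation matrices with $\M(P,R)\ne\emptyset$, it is NP-hard to distinguish
$$\WVaR_\alpha(P,R)\ge n(e_\alpha-\varepsilon)\quad\text{from}\quad\WES_\alpha(P,R)\le n(e_\alpha-c).$$
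\item[(ii)] Let $P$ be a normal variance mixture, and let $\rho<\rho'<1$ be rational with $e_\alpha^2/\kappa_\alpha^2<\rho<\beta_\alpha^2$. Then {\rm (i)} holds, with $c$ depending also on $\rho$ and $\rho'$, among matrices with all off-diagonal entries in $[\rho,\rho']$ and smallest eigenvalue at least $1-\rho'$.
\end{itemize}
\end{theorem}

We do not determine the best constant $c$.

\section{Proof of Theorem \ref{main}}\label{proofmain}

We write $\av$ for the average over a finite set. The squares of the variables $Z\cx P$ are uniformly integrable, since $z^21_{\{|z|>2T\}}\le4((|z|-T)^+)^2$. Hence weak limits of such variables are again dominated by $P$, their second moments converge, and $\N_\beta$ is compact for $W_2$.

If random variables $T_a$ and vectors $w_a$ of a Euclidean space satisfy $|\E T_aT_b-\langle w_a,w_b\rangle|\le\delta$ for all $a,b$, then
\begin{equation}\label{transfer}
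\Big|\,\E\Big(\sum c_aT_a\Big)^2-\Big|\sum c_aw_a\Big|^2\Big|\le\delta\Big(\sum|c_a|\Big)^2 .
\end{equation}
Thus short linear relations among the $w_a$ hold approximately for the $T_a$. To construct elements of $\M(P,R)$ we use the following lemma.

\begin{lemma}\label{complete}
If $Y_1,\dots,Y_n\cx P$ and $\E Y_aY_b=R_{ab}$ for $a\ne b$, then there is $X\in\M(P,R)$ with $\|S/n-\av_aY_a\|_2\le n^{-1/2}$.
\end{lemma}
\begin{proof}
By Strassen's theorem \cite{Str}, $Y_a\cx P$ implies that a mean preserving Markov kernel carries the law of $Y_a$ to $P$. Apply these kernels independently, given $(Y_1,\dots,Y_n)$. The differences $X_a-Y_a$ have variance at most $1$, and they are orthogonal to each other and to all $Y_b$.
\end{proof}

From now on, a \emph{formula} is a conjunction of clauses, each a disjunction of three literals in distinct variables. The PCP theorem \cite{ALMSS} provides $\gamma>0$ and a polynomial time map which keeps satisfiable formulas satisfiable and makes all others \emph{far from satisfiable}: every assignment violates at least a fraction $\gamma$ of the clauses. So only these two kinds of formulas need to be considered.

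Call $K$ a \emph{coincidence matrix} if $K_{ii'}=\PP(\chi(i)=\chi(i'))$ for some random map $\chi$ from the index set to $\mathbb N$, which we regard as a colouring. Such a matrix is the correlation matrix of variables that are simply repeated within each colour class. The next proposition says that it is hard to tell these matrices from those which force empirical distributions to be nearly normal.

\begin{proposition}\label{source}
For every $\eta\in(0,1]$ there are $\delta_0\in(0,\eta]$ and a polynomial time map which assigns to each formula $\Phi$ a rational correlation matrix $K$, with index set $I$ partitioned into blocks $I_v$, $v\in V$, such that the following holds.
\begin{itemize}
\item[(a)] The entries of $K$ lie in a finite subset of $[0,1]$ depending only on $\eta$. Their average over each $I_v\times I_v$ is at most $\eta$.
\item[(b)] If $\Phi$ is satisfiable, then $K$ is a coincidence matrix.
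\item[(c)] Let $\Phi$ be far from satisfiable, and let $(N_i)_{i\in I}$ be real random variables with $|\E N_iN_{i'}-K_{ii'}|\le\delta_0$ for all $i,i'$. Then there are functions $\sigma_v\ge0$ of $(N_i)_{i\in I}$ with $\E\sigma_v^2\le2$ and
$$\av_{v\in V}\ \E\sup_{|t|\le1/\eta}\Big|\av_{i\in I_v}e^{\ii tN_i}-e^{-t^2\sigma_v^2/2}\Big|\le\eta .$$
\end{itemize}
\end{proposition}

We first replace $\Phi$ by a system of equations over $\mathbb F_2$. Each variable $y$ is written as a sum $y_1+y_2+y_3$ of three bits, its \emph{shares}. A clause $C$ in the variables $y,y',y''$ holds if, and only if, $(y+c)(y'+c')(y''+c'')=0$, for suitable constants $c,c',c''$. For every edge $\{j,j'\}$ of the complete graph on $\{1,2,3\}^3$ introduce a bit $z^C_{\{j,j'\}}$, called a \emph{mask}. For every vertex $j=(j_1,j_2,j_3)$ impose
\begin{equation}\label{system}
\sum_{j'\ne j}z^C_{\{j,j'\}}=(y_{j_1}+c)(y'_{j_2}+c')(y''_{j_3}+c'').
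\end{equation}
On a connected graph, such a system can be solved for the masks exactly when the right-hand sides add up to zero. Here this means that $C$ holds.

Let $\mathcal E$ be the set of all these equations. Each $E\in\mathcal E$ involves $29$ bits, and its set $L_E$ of solutions has $2^{28}$ elements. For $E,E'\in\mathcal E$ define a distribution $p_{EE'}$ on $L_E\times L_{E'}$ as follows. Choose the shares occurring in $E$ or $E'$ independently and uniformly. Then choose the masks occurring in $E$ or $E'$ uniformly among the solutions of these equations. The values of $p_{EE'}$ are multiples of $2^{-58}$. Given the shares, the masks of $E$ are uniform among the solutions of $E$, because any $E'\ne E$ contains a mask that is absent from $E$.

\begin{lemma}\label{sharing}
~
\begin{itemize}
\item[(i)] If $\Phi$ is satisfiable, there is a random solution of $\mathcal E$ whose restrictions to any $E$ and $E'$ have joint law $p_{EE'}$.
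\item[(ii)] For every $\Phi$ there are vectors $u_{E,\ell}$, $\ell\in L_E$, with $\langle u_{E,\ell},u_{E',\ell'}\rangle=p_{EE'}(\ell,\ell')$. For fixed $E$ they are orthogonal, and their squared lengths add up to $1$. The sum of the $u_{E,\ell}$ over those $\ell$ which give a specified bit a specified value is the same for all $E$ containing that bit.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Fix a satisfying assignment. Split each variable into uniformly random shares, and choose the masks of each clause uniformly among the solutions of \eqref{system}. Two equations contain at most two shares of any variable, so the shares they contain are independent and uniform. The complete graph stays connected when one or two vertices are deleted, and the right-hand sides of the remaining system still add up to zero. Hence every solution of one or two equations of a clause has the same number of extensions to all its masks.

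(ii) Take functions $f_E$ on $L_E$. Write $f_E=g_E+h_E$, where $g_E$ is the average of $f_E$ over the masks, given the shares. Under $p_{EE'}$, the function $h_E$ has conditional mean zero given the shares. If $E$ and $E'$ belong to different clauses, then $h_E$ and $h_{E'}$ are conditionally independent. Therefore
$$\sum_{E,E'}\int f_E\otimes f_{E'}\,dp_{EE'}=\E\Big(\sum_Eg_E\Big)^2+\sum_C\E_C\Big(\sum_{E\text{ of }C}h_E\Big)^2\ge0 .$$
Here $\E$ refers to independent uniform shares, and $\E_C$ to the random solution obtained by applying (i) to the single clause $C$. So the $p_{EE'}(\ell,\ell')$ form a Gram matrix. The second assertion holds because $p_{EE}$ is a probability measure on the diagonal. Finally, the squared distance between the sums for $E$ and $E'$ is the $p_{EE'}$-probability that exactly one of $\ell,\ell'$ gives the bit the specified value, which is zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{source}]
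We use integers $M$ and $r<m$, to be chosen at the end. Let $V:=\mathcal E^m$. For $v=(E_1,\dots,E_m)$ put $L_v:=L_{E_1}\times\dots\times L_{E_m}$ and $u_{v,\ell}:=u_{E_1,\ell_1}\otimes\dots\otimes u_{E_m,\ell_m}$. The block $I_v$ consists of all pairs $(v,x)$ with $x:L_v\to\{1,\dots,M\}$. Let $\mathbf e_1,\dots,\mathbf e_M$ be orthonormal, and let $K$ be the Gram matrix of the unit vectors
$$\mathbf n_{v,x}:=\sum_{\ell\in L_v}u_{v,\ell}\otimes\mathbf e_{x(\ell)}.$$
For fixed $M$ and $m$ it can be computed from the $p_{EE'}$ in polynomial time. Its entries are multiples of $2^{-58m}$ in $[0,1]$, with average $1/M$ on each $I_v\times I_v$. This gives (a) if $M\ge1/\eta$.

If $\Phi$ is satisfiable, take $m$ independent random solutions as in Lemma \ref{sharing}(i). Restricting them to $E_1,\dots,E_m$, respectively, gives $\ell_v\in L_v$. The colouring $\chi(v,x):=x(\ell_v)$ proves (b).

Now let $\Phi$ be far from satisfiable. Then every assignment of the bits violates at least a fraction $\gamma/27$ of $\mathcal E$. Consider the game in which one player receives a random $E$ and answers with an element of $L_E$, while the other receives a random bit of $E$ and answers with a value for it. They win if the answers agree, which has probability at most $1-\gamma/(27\cdot29)$. Raz's theorem \cite{Raz} states that $r$ independent copies of a two-player game, played in parallel, are all won with probability at most $\varrho^r$. Here $\varrho<1$ depends only on a bound below $1$ for the value of the game and on the number of possible answers. So in our case $\varrho$ is an absolute constant.

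Choose $v\in V$ uniformly, select $r$ of its $m$ places at random, and replace the equation in each selected place by a random one of its bits. Call the result $w$, and let $\pi=\pi_{vw}$ restrict elements of $L_v$ to $w$. Conditioning on the selected places and on the other equations, we see that for all answers $\ell_v$ and $k_w$, even randomized ones,
\begin{equation}\label{sound}
\PP\big(\pi_{vw}(\ell_v)=k_w\big)\le\varrho^r .
\end{equation}
The fibres of $\pi$ have at most $2^{28r}$ elements. Moreover, for given $v$ and $\ell\ne\ell'$,
\begin{equation}\label{smooth}
\PP\big(\pi_{vw}(\ell)=\pi_{vw}(\ell')\big)\le r/m,
\end{equation}
since a fixed place where $\ell$ and $\ell'$ differ must be selected.

Let $N_{v,x}$ be as in (c). For $b\in\mathbb R^M$ write $\|b\|^2:=\av_jb(j)^2$, and define
$$\mu_v:=\av_xN_{v,x},\qquad b_{v,\ell}(j):=\av_{x:\,x(\ell)=j}N_{v,x}-\mu_v,\qquad\sigma_v^2:=\sum_\ell\|b_{v,\ell}\|^2 .$$
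For each $w$ fix one $v'$ from which it can arise, and put
$$b_{w,k}:=\sum_{\pi_{v'w}(\ell)=k}b_{v',\ell},\qquad\sigma_w^2:=\sum_k\|b_{w,k}\|^2.$$
If we replace $N_{v,x}$ by $\mathbf n_{v,x}$, then $\mu_v$ becomes $\sum_\ell u_{v,\ell}\otimes\bar{\mathbf e}$, where $\bar{\mathbf e}:=\av_j\mathbf e_j$, and $b_{v,\ell}(j)$ becomes $u_{v,\ell}\otimes(\mathbf e_j-\bar{\mathbf e})$. By Lemma \ref{sharing}(ii), the sum of the $u_{v,\ell}$ over $\pi_{vw}(\ell)=k$ depends only on $w$ and $k$. So \eqref{transfer} yields a constant $C=C(M,m)$ such that, if $\delta_0$ is small in terms of $M$ and $m$,
\begin{gather}
\E\mu_v^2\le2/M,\qquad\E\sigma_v^2\le2,\qquad\E\sigma_w^2\le2,\label{energy}\\
\E\Big(N_{v,x}-\mu_v-\sum_\ell b_{v,\ell}(x(\ell))\Big)^2\le C\delta_0,\label{additive}\\
\E\sum_k\Big\|b_{w,k}-\sum_{\pi_{vw}(\ell)=k}b_{v,\ell}\Big\|^2\le C\delta_0 .\label{project}
\end{gather}

We claim that $d_v:=\max_\ell\|b_{v,\ell}\|$ is small on average. Let $\ell_v$ be the first maximizer and $k:=\pi_{vw}(\ell_v)$. Then
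$$d_v\le\|b_{w,k}\|+\Big\|b_{w,k}-\sum_{\pi(\ell)=k}b_{v,\ell}\Big\|+\Big\|\sum_{\pi(\ell)=k,\ \ell\ne\ell_v}b_{v,\ell}\Big\| .$$
In the rest of the proof, $\E$ includes the independent choice of $(v,w)$. For fixed values of the $N_i$, let the second player answer $k'$ with probability $\|b_{w,k'}\|^2/\sigma_w^2$, and arbitrarily if $\sigma_w=0$. By \eqref{sound}, $\E(\|b_{w,k}\|^2/\sigma_w^2)\le\varrho^r$, where $0/0:=0$. The Cauchy--Schwarz inequality gives $\E\|b_{w,k}\|\le(2\varrho^r)^{1/2}$. The second term is covered by \eqref{project}. The square of the third is at most
$$2^{28r}\sum_{\ell\ne\ell_v}1_{\{\pi(\ell)=\pi(\ell_v)\}}\|b_{v,\ell}\|^2,$$
and $\ell_v$ does not depend on $w$, so \eqref{smooth} applies. Altogether,
\begin{equation}\label{small}
\E d_v\le(2\varrho^r)^{1/2}+(C\delta_0)^{1/2}+(2^{28r+1}r/m)^{1/2}.
\end{equation}

For fixed $N_i$ and $v$ and uniformly random $x$, the terms $b_{v,\ell}(x(\ell))$ are independent, centred, and bounded by $\sqrt M\|b_{v,\ell}\|$. By Taylor's formula, the characteristic function of each differs from $\exp(-t^2\|b_{v,\ell}\|^2/2)$ by at most $|t|^3\sqrt M\|b_{v,\ell}\|^3$. Hence that of their sum differs from $\exp(-t^2\sigma_v^2/2)$ by at most $\min\{2,|t|^3\sqrt Md_v\sigma_v^2\}$. Put $T:=1/\eta$, and split according to whether $\sigma_v^2>M$. By \eqref{energy} and \eqref{additive}, the left-hand side in (c) is at most
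$$T(2/M)^{1/2}+T(C\delta_0)^{1/2}+4/M+T^3M^{3/2}\,\E d_v .$$
In view of \eqref{small}, this is at most $\eta$ if we choose $M$, $r$, $m$, and $\delta_0$ in this order.
\end{proof}

If normal noise of constant variance is added to a variable $U$, the law of $U$ can be recovered from the law of the sum by deconvolution. The next lemma shows that this fails when the noise is merely centred given $U$. The correction terms in its proof resemble the functions of tomography that are invisible from prescribed directions \cite{SSW}.

\begin{lemma}\label{hide}
Let $P$ be the law of $\xi G$, let $\beta\in(0,1)$, and let $\varepsilon>0$. There is $\tau_0>0$ with the following property. For every $Z\in\N_\beta$ there is a variable $U$, jointly distributed with $\xi$, such that $\beta U\in\N_\beta$ and $W_2(\beta U,Z)\le\varepsilon$. For every $\tau\in(0,\tau_0]$ one can adjoin to $(\xi,U)$ a variable $N$ such that
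\begin{itemize}
\item[(i)] $\E(N\mid\xi,U)=0$;
\item[(ii)] given $\xi$, the variable $N$ is centred normal with variance $\xi^2$;
\item[(iii)] $(\tau U+N)/\sqrt{1+\tau^2}$ has law $P$.
\end{itemize}
\end{lemma}
\begin{proof}
As $\N_\beta$ is compact and $\varepsilon$ is arbitrary, it suffices to treat each $Z$ in a dense subset, with $\tau_0$ depending on $Z$. We may therefore assume that $Z$ takes finitely many values and that $(1+h)Z\cx P$ for some $h>0$. Indeed, mix a given law in $\N_\beta$ with a small proportion of $P$, which raises its variance. Take the conditional expectation with respect to a finite partition so fine that the variance still exceeds $\beta^2$, and then scale down.

Let $\Pi$ be the law of $\xi$, and let $\varphi_s$ be the centred normal density with variance $s^2$. For large $L$ put $J:=[1/L,L]$. Choose a smooth even function $\psi_L$ of compact support with $0\le\psi_L\le1-1/L$, such that $\psi_L\to1$ pointwise as $L\to\infty$. For $s\in J$ put $g_s:=\psi_L\varphi_s$ and $m_s:=\int g_s$. The symmetric measure
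$$\lambda(du):=\Big(\int_Jm_sg_s(u)\,\Pi(ds)\Big)du$$
satisfies $\lambda\le P$. Its mass $m=\int_Jm_s^2\,d\Pi$ and its second moment tend to $1$ as $L\to\infty$. Let $\nu$ be the law of $rZ/\beta$, where $r>0$ is given by $mr^2=\int u^2d\lambda$. We shall give $U$ the law
$$P-\lambda+m\nu .$$
This law has mean $0$ and variance $1$, and $W_2(\beta U,Z)\to0$ as $L\to\infty$.

To see that $\beta U\cx P$ for large $L$, it suffices by the symmetry of $P$ to check that $\E(\pm\beta U-t)^+\le\int(u-t)^+dP$ for $t\ge0$. Let $t_0:=(1+h)\max|Z|$ and assume $r\le1+h$. For $t\ge t_0$ only $P-\lambda$ contributes, and the inequality is clear. On $[0,t_0]$ we have
$$\E(\pm Z-t)^+\le\int\Big(\frac u{1+h}-t\Big)^+dP<\int(u-t)^+dP,$$
as $P$ has unbounded support. By continuity the gap is bounded below, so it exceeds $W_2(\beta U,Z)$ for large $L$. Fix such an $L$ with $W_2(\beta U,Z)\le\varepsilon$.

The signed measure $\Delta_s(du):=m_s\nu(du)-g_s(u)\,du$ has compact support, mass zero, and mean zero. Hence $A_s(u):=\int(u'-u)^+\Delta_s(du')$ is continuous with compact support, and $\int f\,d\Delta_s=\int f''A_s$ for smooth $f$. Put
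$$d_s:=\int A_s=\frac12\int u^2\,d\Delta_s,\qquad D(y):=\int_Jd_sg_s(y)\,\Pi(ds).$$
By the choice of $r$ we have $\int D=\frac12(mr^2-\int u^2d\lambda)=0$. Let $B$ be a smooth probability density of compact support.

We now prescribe the law of $(U,N)$ given $\xi=s$. For $s\notin J$ it has density $\varphi_s(u)\varphi_s(y)$. For $s\in J$ it is
$$\varphi_s(u)\varphi_s(y)\,du\,dy+\Delta_s(du)\,g_s(y)\,dy-H_s(u,y)\,du\,dy,$$
where
$$H_s(u,y):=\tau^2\big(A_s(u)-d_sB(u)\big)g_s''(y)+\frac{\tau}{\Pi(J)}B'(u)D'(y).$$
The first two terms together dominate $L^{-1}\varphi_s(u)\varphi_s(y)\,du\,dy$. The functions $H_s$ vanish outside a fixed compact set and are $O(\tau)$, uniformly in $s\in J$. So the measure is nonnegative for all small $\tau$.

Integration over $u$ gives $\varphi_s(y)$. Thus we have a probability measure, and (ii) holds. Integration over $y$ gives $\varphi_s(u)\,du+m_s\Delta_s(du)$. So the law of $(\xi,U)$ does not depend on $\tau$, and $U$ has the announced law. Since $\varphi_s$ and $g_s$ are even and $\int yD'(y)\,dy=-\int D=0$, we obtain (i).

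For (iii), let $f$ be smooth with compact support, and evaluate $f$ and $f''$ at $\tau u+y$. Integration by parts gives
$$\iint f\,\Delta_s(du)g_s(y)\,dy-\iint fH_s\,du\,dy=\tau^2\iint f''B(u)\Big(d_sg_s(y)-\frac{D(y)}{\Pi(J)}\Big)du\,dy.$$
The $\Pi$-integral of the right-hand side over $J$ vanishes. Hence $\tau U+N$ has the same law as under the densities $\varphi_s(u)\varphi_s(y)$, namely that of $\sqrt{1+\tau^2}\,\xi G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\tau_0$ from Lemma \ref{hide}, applied with $\varepsilon/2$. Choose distinct angles $\theta_1,\theta_2,\dots$ in $(0,\pi/2)$, with rational sines and cosines, such that $\tau_j:=\tan\theta_j\in[\tau_0/2,\tau_0]$. Let $k$ be a large integer, and apply Proposition \ref{source} with $\eta=1/k$. Fix a rational $\delta$ with $0<\delta\le\beta^2\delta_0/3$.

Let $(\mathbf n_i^j)_{i\in I}$, for $j=0,\dots,k$, be families with Gram matrix $K$ in mutually orthogonal spaces, and let $\mathbf o$ be a unit vector orthogonal to all of them. Our portfolio has one \emph{test position} for each of the unit vectors
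\begin{equation}\label{tests}
\mathbf n_i^0,\qquad\mathbf n_i^j,\qquad\tfrac35\mathbf n_i^0+\tfrac45\mathbf n_{i'}^j,\qquad\sin\theta_j\,\mathbf o+\cos\theta_j\,\mathbf n_i^j,
\end{equation}
where $i,i'\in I$ and $1\le j\le k$. If there are $n_1$ of these, we add $n_0:=\lceil n_1/\delta\rceil$ \emph{bulk positions}, each with vector $\beta\mathbf o$. Let $w_a$ be the vector of position $a$, and put
$$R_{aa}:=1,\qquad R_{ab}:=(1-\delta)\langle w_a,w_b\rangle\quad(a\ne b).$$
For fixed $k$ this matrix is rational, nonnegative, and computable in polynomial time. It is a Gram matrix plus a diagonal matrix with diagonal entries at least $\delta$. All but a fraction $3\delta$ of its entries equal $(1-\delta)\beta^2$, so $|s(R)/n-\beta|\le2\sqrt\delta$.

\emph{Let $\Phi$ be satisfiable}, with random colouring $\chi$, and let $Z\in\N_\beta$. Take $(\xi,U)$ from Lemma \ref{hide}. Given $(\xi,U)$, draw independent variables $N^j_c$ for $0\le j\le k$ and $c\in\mathbb N$. For $j\ge1$ use the conditional law of $N$ in the lemma with $\tau=\tau_j$. For $j=0$ use the centred normal law with variance $\xi^2$. Let all this be independent of $\chi$.

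By Lemma \ref{hide}(i), $U$ and the $N^j_c$ are orthonormal. So the substitution
$$\mathbf o\mapsto U,\qquad\mathbf n^j_i\mapsto N^j_{\chi(i)}$$
preserves inner products. By (ii) and (iii) of that lemma, it turns each vector in \eqref{tests} into a variable with law $P$. It turns $\beta\mathbf o$ into $\beta U\cx P$. Multiply these variables by $\sqrt{1-\delta}$ and apply Lemma \ref{complete}. As the test positions make up at most a fraction $\delta$ of the portfolio, we obtain $X\in\M(P,R)$ with
$$\|S/n-\beta U\|_2\le3\delta+n^{-1/2}\le4\sqrt\delta .$$
Since $\delta\le1/k$, property (F) holds for all large $k$.

\emph{Let $\Phi$ be far from satisfiable}, and let $X\in\M_\delta(P,R)$. Now let $\beta U$ denote the average of the bulk positions, and let $N^j_i$ be the test position with vector $\mathbf n_i^j$. Then $\|S/n-\beta U\|_2\le2\delta$. Assign the vector $\mathbf o$ to $U$. All second moments of $U$ and the test positions differ from the corresponding inner products by at most $3\delta/\beta^2\le\delta_0$. By \eqref{transfer}, each test position is within $3k^{-1/2}$ in $L^2$ of the combination of $U$ and the $N_i^j$ indicated in \eqref{tests}.

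Proposition \ref{source}(c) applies to each family $(N_i^j)_{i\in I}$ and yields variables $\sigma_{j,v}$. Choose $v$ uniformly and independently of $X$, and write $\sigma_j:=\sigma_{j,v}$. Every test position has the characteristic function $\widehat P(t)=\E e^{-t^2\xi^2/2}$. Average this identity over $i,i'\in I_v$ and over $v$. We find that, for $|t|\le k$ and $1\le j\le k$, each of
\begin{equation}\label{cf}
\begin{gathered}
\E e^{-t^2\sigma_0^2/2},\qquad\E e^{-t^2\sigma_j^2/2},\qquad\E e^{-t^2(9\sigma_0^2+16\sigma_j^2)/50},\\
\E\exp\big(\ii tU\sin\theta_j-\tfrac12t^2\sigma_j^2\cos^2\theta_j\big)
\end{gathered}
\end{equation}
differs from $\widehat P(t)$ by at most $2/k+3|t|k^{-1/2}$.

Suppose that for infinitely many $k$ some such $\Phi$ and $X$ violate (R). Put $\sigma_j:=0$ for $j>k$. The second moments are bounded, so along a subsequence $(U,\sigma_0,\sigma_1,\dots)$ converges in law. We use the same letters for the limit, for which all expressions \eqref{cf} equal $\widehat P(t)$, for all $t$ and $j$.

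The first three identities and the strict convexity of the exponential function force $\sigma_j=\sigma_0$ almost surely. Fix $a\ne0$, and take $t=a/\sin\theta_j$ in the fourth. It says that
$$F(z):=\E e^{\ii aU-z\sigma_0^2/2}-\E e^{-(a^2+z)\xi^2/2}$$
vanishes at $z=a^2/\tau_j^2$. These points accumulate in $(0,\infty)$. The function $F$ is holomorphic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$. Hence $F(0)=0$, and the limit $U$ has law $P$.

Along the subsequence we also have $\E U^2\to1$, so $W_2(U,\xi G)\to0$. Thus $W_2(S/n,\beta\xi G)\to0$, a contradiction. Therefore (R) holds for all large $k$. Fixing one sufficiently large $k$, which depends only on $P$, $\beta$, and $\varepsilon$, completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{var} and \ref{general}}

The distance $W_2$ is the $L^2$ distance of quantile functions. So if $W_2(T,Z)\le\varepsilon$ and $\PP(Z\ge z)\ge1-\alpha'$ with $\alpha'<\alpha$, then
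\begin{equation}\label{quantile}
\VaR_\alpha(T)\ge z-\varepsilon/\sqrt{\alpha-\alpha'}.
\end{equation}
Note also that $\kappa_\alpha$, $e_\alpha$, and $\beta_\alpha$ are continuous in $\alpha$. The following elementary lemma uses the two-point laws of \cite{BRV}.

\begin{lemma}\label{extremal}
One has $e_\alpha/\kappa_\alpha<\beta_\alpha$. For $0<\beta<\beta_\alpha$ there is $Z\in\N_\beta$ with $\PP(Z\ge\min\{\kappa_\alpha\beta,e_\alpha\})\ge1-\alpha$.
\end{lemma}
\begin{proof}
Let $Y$ have law $P$, and let $A:=\{Y>q_\alpha\}$. The variables $Z_0:=\E(Y\mid1_A)$ and $Z_1:=e_\alpha1_A+Y1_{A^c}$ are conditional expectations of $Y$, and both equal $e_\alpha$ on $A$. Their standard deviations are $e_\alpha/\kappa_\alpha$ and $\beta_\alpha$. The second is larger because $Y$ is not constant on $A^c$. If $\beta\le e_\alpha/\kappa_\alpha$, take $Z:=(\kappa_\alpha\beta/e_\alpha)Z_0$. Otherwise take the convex combination of $Z_0$ and $Z_1$ with standard deviation $\beta$.
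\end{proof}

\begin{proof}[Proof of Theorem \ref{var}]
(i) Choose $\alpha'<\alpha<\alpha''$ close to $\alpha$, and apply Theorem \ref{main} with some $\varepsilon'\le\varepsilon$. In case (F), Lemma \ref{extremal} at the level $\alpha'$ and \eqref{quantile} give
$$\WVaR_\alpha(P,R)/n\ge\min\{\kappa_{\alpha'}\beta,e_{\alpha'}\}-\varepsilon'/\sqrt{\alpha-\alpha'} .$$
In case (R), the same comparison of quantile functions gives
$$\frac{\WVaR_\alpha(P,R)}n\le\beta q_{\alpha''}+\frac{\varepsilon'}{\sqrt{\alpha''-\alpha}},\qquad\frac{\WES_\alpha(P,R)}n\le\beta e_\alpha+\frac{\varepsilon'}{\sqrt{1-\alpha}} .$$
As $P$ is symmetric with a positive density, $q_\alpha$ is positive and continuous in $\alpha$. Since $|s(R)/n-\beta|\le\varepsilon'$, the assertion follows for small $\varepsilon'$.

(ii) The positive statements are \eqref{upper} and \eqref{lower}. For the negative ones, take $\beta<e_\alpha/\kappa_\alpha$ and small $\varepsilon$ in (i), so that the minimum is $\kappa_\alpha s(R)$. An upper bound with a smaller factor, divided by $s(R)$, would lie above a fixed rational threshold in the first case and below it in the second.
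\end{proof}

For Theorem \ref{general}(i) we need a supply of matrices that are consistent with $P$. A \emph{model} is a triple $(\omega,G,Y)$, where $G$ is standard normal and independent of the random element $\omega$, and $Y$ has law $P$. Let $h_0=1,\ h_1(x)=x,\dots$ be the orthonormal Hermite polynomials, and put
$$a_d:=\E\big(Yh_d(G)\mid\omega\big),\qquad c_d:=\E a_d^2,\qquad\Psi(x):=\sum_{d\ge0}c_dx^d .$$
We call $\Psi$ the \emph{kernel} of the model. Bessel's inequality gives $\Psi(1)\le1$. Kernels form a convex set, since one may choose between two models by a coin that is recorded in $\omega$. The choice $\omega=Y$ gives $c_0=1$. For $d\ge1$, constant $\omega$ and $Y$ comonotone with $h_d(G)$ give $c_0=0$ and $c_d>0$.

\begin{lemma}\label{kernels}
~
\begin{itemize}
\item[(i)] If $H$ is a correlation matrix, $\Psi$ is a kernel, $R_{aa}=1$, and $R_{ab}=\Psi(H_{ab})$ for $a\ne b$, then $\M(P,R)\ne\emptyset$.
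\item[(ii)] On any finite subset of $[0,1]$, every kernel can be approximated by kernels that take rational values there.
\item[(iii)] For $0<\rho<1$, the supremum $\Gamma$ of $c_1$ over all models with $c_0=\rho$ is positive. Any model that attains it satisfies $\E(a_0-q_\alpha)^+<\E(Y-q_\alpha)^+$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $f(\omega,G):=\E(Y\mid\omega,G)=\sum a_dh_d(G)$. Take a centred Gaussian vector $(G_a)$ with covariance $H$, independent of $\omega$. Since $\E h_d(G_a)h_{d'}(G_b)=1_{\{d=d'\}}H_{ab}^d$, Lemma \ref{complete} applies to the variables $f(\omega,G_a)$.

(ii) Replacing $G$ by $\sqrt s\,G+\sqrt{1-s}\,G'$, with an independent standard normal $G'$, shows that $\Psi(s\,\cdot)$ is a kernel for $s\in[0,1]$. Let the points $x_j$ be distinct, and suppose that $\sum_j\gamma_j\Psi(x_j)=0$ for all kernels. Comparing powers of $s$ gives $\sum_j\gamma_jx_j^d=0$ for every $d$, so all $\gamma_j$ vanish. The convex set of vectors $(\Psi(x_j))_j$ therefore spans the whole space. It contains $0$, since $Y$ may be independent of $(\omega,G)$. Hence it has interior points, and its rational points are dense.

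(iii) Mixing the two examples above, with $d=1$, shows that $\Gamma>0$. The pairs $(c_0,c_1)$ form a bounded convex set whose first coordinates fill $[0,1]$. So there is $\lambda\in\mathbb R$ with $c_1+\lambda c_0\le\Gamma+\lambda\rho$ for all models.

Consider a model that attains $\Gamma$, and put $T:=a_1G+\lambda a_0$. Let $Y'$ have law $P$ and be comonotone with $T$. Replace $Y$ by $Y'$ with probability $s$, using an independent coin that is not recorded in $\omega$. The derivative of $c_1+\lambda c_0$ at $s=0$ is $2\,\E(Y'-Y)T$, and it cannot be positive. By Hoeffding's covariance formula, $Y$ itself is comonotone with $T$.

Since $\PP(Y>q_\alpha)$ and $\PP(Y<q_\alpha)$ are positive, there is $t$ such that, almost surely, $Y>q_\alpha$ on $\{T>t\}$ and $Y<q_\alpha$ on $\{T<-t\}$. On the event $\{a_1\ne0\}$, which has positive probability, $T$ is nondegenerate normal given $\omega$. There the conditional law of $Y$ has mass on both sides of $q_\alpha$, and Jensen's inequality is strict.
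\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
For (i), fix any $\rho$ with $e_\alpha^2/\kappa_\alpha^2<\rho<\beta_\alpha^2$. In both parts apply Proposition \ref{source} with $\eta=1/k$, $k\ge2$, and let $K$ be the Gram matrix of $(\mathbf n_i)_{i\in I}$. Take a rational $t\in(0,1]$ and an integer $D\ge k$. For each $i\in I$ the portfolio contains one position with vector $\mathbf n_i$ and $D$ positions with vector $t\mathbf n_i$. To all these we add $D$ times as many bulk positions with vector $0$. Let $H$ be the correlation matrix with off-diagonal entries $\langle w_a,w_b\rangle$, where $w_a$ is the vector of position $a$. Put $R_{aa}:=1$ and $R_{ab}:=\Psi(H_{ab})$ for $a\ne b$, with $\Psi$ as follows.

For (ii), let $t:=1$, $\zeta:=\rho'-\rho$, and $\Psi(x):=\rho+\zeta x$. The entries and eigenvalues of $R$ are then as required.

For (i), choose a model with $c_0=\rho$ and $\zeta:=c_1\ge(1-1/k)\Gamma$. By Proposition \ref{source}(a), the entries of $H$ lie in a finite set, containing $0$, that does not depend on $\Phi$. Let $\Psi$ be a kernel whose values on this set are rational and within $1/D$ of those of the chosen model. Then $\M(P,R)\ne\emptyset$ by Lemma \ref{kernels}.

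\emph{Let $\Phi$ be satisfiable.} Then $H$ is a coincidence matrix. Indeed, give each position with vector $s\mathbf n_i$ the colour $\chi(i)$ with probability $s$, independently, and otherwise a colour of its own. Coincidence matrices include the identity, and they are closed under entrywise products and mixtures. Hence $R_{ab}=\Psi(0)+(1-\Psi(0))H'_{ab}$ for a coincidence matrix $H'$, with colouring $\chi'$, say.

Take $\alpha'<\alpha$ close to $\alpha$ and $D$ large. Lemma \ref{extremal} gives $Z\cx P$ with variance $\Psi(0)$ and $\PP(Z\ge e_{\alpha'})\ge1-\alpha'$. By Strassen's theorem there are $Y_1,Y_2,\dots$ with law $P$ which, given $Z$, are independent with mean $Z$. Taking them independent of $\chi'$, we get an element $X_a:=Y_{\chi'(a)}$ of $\M(P,R)$. In the bulk rows $H'$ vanishes off the diagonal, so $\E(S/n-Z)^2\le2/D$. By \eqref{quantile}, $\WVaR_\alpha(P,R)\ge n(e_\alpha-\varepsilon)$ for all large $D$.

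\emph{Let $\Phi$ be far from satisfiable}, and let $X\in\M(P,R)$. Let $U$ be the average of the bulk positions, $X_i$ the single position with vector $\mathbf n_i$, and $\bar X_i$ the average of the $D$ positions with vector $t\mathbf n_i$. Then $\|S/n-U\|_2\le2/D$, and $\E U^2=\rho+O(1/D)$. Expanding the kernel gives, with absolute constants,
\begin{align*}
\E(\bar X_i-U)(\bar X_{i'}-U)&=\zeta t^2K_{ii'}+O(t^4)+O(1/D),\\
\E X_i(\bar X_i-U)&=\zeta t+O(t^2)+O(1/D),\\
\E\Big(\av_{i\in I_v}X_i-U\Big)^2&\le1/k+O(1/D).
\end{align*}
The last line uses Proposition \ref{source}(a), and in part (ii) the terms $O(t^4)$ and $O(t^2)$ are absent. Put $N_i:=(\bar X_i-U)/(t\sqrt\zeta)$. In part (i) choose $t$ small in terms of $k$. In both parts there is then $D_k$ such that, for all $D\ge D_k$,
$$|\E N_iN_{i'}-K_{ii'}|\le\delta_0,\qquad|\E X_iN_i-\sqrt\zeta|\le1/k .$$
So Proposition \ref{source}(c) provides variables $\sigma_v$.

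We claim that for some $k$ one has $\ES_\alpha(S/n)\le e_\alpha-1/k$ for all $D\ge D_k$ and all such $\Phi$ and $X$. This proves the theorem with $c=1/k$, since $D$ may afterwards be chosen in terms of $\varepsilon$.

Otherwise take a counterexample for each $k$. Choose $v\in V$ and then $i\in I_v$ uniformly, independently of $X$. Along a subsequence, $(U,\sigma_v,N_i,X_i)$ converges in law to some $(U,\sigma,N,Y)$. Testing Proposition \ref{source}(c) against bounded continuous functions of $(U,\sigma_v)$ shows that, given $(U,\sigma)$, the variable $N$ is centred normal with variance $\sigma^2$. So we may write $N=\sigma G$, with $G$ standard normal and independent of $(U,\sigma)$. Since $U\cx P$ along the sequence, the limit has $\E U^2=\rho$ and $\ES_\alpha(U)=e_\alpha$. The inequality $\ES_\alpha(U)\le q_\alpha+\E(U-q_\alpha)^+/(1-\alpha)$ holds for every variable, with equality for the law $P$. It follows that
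\begin{equation}\label{saturated}
\E(U-q_\alpha)^+\ge\int(x-q_\alpha)^+\,P(dx).
\end{equation}

In part (ii), the variable $U+\sqrt\zeta\,\sigma G$ is the limit of $\bar X_i$. It is thus dominated by $P$ and has variance $\rho'>\rho$. Hence $\PP(\sigma>0)>0$, and
$$\E(U-q_\alpha)^+<\E(U+\sqrt\zeta\,\sigma G-q_\alpha)^+\le\int(x-q_\alpha)^+\,P(dx).$$
This contradicts \eqref{saturated}.

In part (i), consider the model $(\omega,G,Y)$ with $\omega:=(U,\sigma)$. Testing the estimate for $\av_{i\in I_v}X_i-U$ in the same way gives $a_0=U$, so $c_0=\rho$. Fatou's lemma gives $\E\sigma^2=\E N^2\le1$. The products $X_iN_i$ are uniformly integrable, because $X_i$ has the fixed law $P$ and $N_i$ is bounded in $L^2$. Therefore
$$\sqrt\Gamma=\E YN=\E a_1\sigma\le\sqrt{c_1}.$$
So this model attains $\Gamma$, and Lemma \ref{kernels}(iii) contradicts \eqref{saturated}.
\end{proof}

\end{document}
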